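\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\WN}{\mathbb{G}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Gaussian reduction for conditional copulas\\ with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional copula model describes the effect of covariates on dependence through a calibration function, with the conditional margins as an infinite-dimensional nuisance. We show that this nuisance can be removed once, before any inferential procedure is chosen. Consider a regular one-parameter copula family and $d$ covariates with a positive density on a cube. Suppose that the calibration function has H\"older smoothness $s>d/2$, and that the covariate density and the conditional law of the responses have smoothness $\beta>d/4$. We construct a randomized transformation of the covariates and local ranks which is close, in total variation and uniformly in the margins, to a known transform of the calibration function observed in Gaussian white noise. Every information level below the semiparametric bound is attainable, and none above it. Conversely, for a known covariate density, white noise with any information level above the bound can simulate a nearly least favourable submodel. Neither smoothness threshold can be lowered. We deduce a Wilks theorem for all translation-invariant tests computed from the transformed data and, for one uniform covariate, the exact asymptotic minimax power for testing constant calibration against periodic Sobolev alternatives.
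\end{abstract}

\section{Introduction}

Conditional copulas \citep{Patton} separate the effect of a covariate $X$ on two responses $Y_1,Y_2$ from its effect on their dependence. In the calibration model of \citet{ACY11}, the conditional law $H_x$ of $Y=(Y_1,Y_2)$ given $X=x$ has distribution function
\begin{equation}\label{eq:model}
H_x(y_1,y_2)=C_{\eta(x)}\{F_{1|x}(y_1),F_{2|x}(y_2)\}.
\end{equation}
Here $\{C_t\}$ is a known copula family, with the link function absorbed into the index $t$, and $\eta$ is the unknown calibration function. The main questions are whether $\eta$ is constant, which is the simplifying assumption, and whether it has some other simple form.

\citet{ACY12} addressed these questions with the generalized likelihood ratio test (GLRT) of \citet{FZZ}. Treating the margins $F_{j|x}$ as known, they established the \emph{Wilks phenomenon} for a local polynomial estimator with deterministic bandwidth: the null distribution is asymptotically a scaled chi-square that is free of nuisance parameters. They noted that another smoother would need another derivation, and that a bootstrap is not easy to define. The margins are of course rarely known. Estimated margins have since been treated for local likelihood estimation \citep{AGV}, score tests \citep{GOPV}, the empirical conditional copula \citep{PS} and a range of tests of the simplifying assumption \citep{DF}. Each of these results concerns particular statistics.

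The constants in the theorem of \citet{ACY12} do not involve the copula family, and they agree with those found by \citet{FZZ} under Gaussian errors. This suggests a broader question. Is the whole problem of inference on $\eta$ a Gaussian problem, and does it remain one when the margins are unknown?

We answer this question for regular families, including those of Frank, Clayton and Gumbel and the Gaussian family. Let $X\in[0,1]^d$ have a positive density $f$. Suppose that $\eta$ has smoothness $s>d/2$, and that $f$ and $x\mapsto H_x$ have smoothness $\beta>d/4$. We transform the sample into a process whose law is close in total variation to that of
\begin{equation}\label{eq:wn}
dZ(x)=\Gamma\{\eta(x)\}\,dx+\{nf(x)\}^{-1/2}\,dW(x),
\end{equation}
where $W$ is a Brownian sheet, and $f$ is replaced by a histogram if it is unknown. The function $\Gamma$ can be any smooth function with $0<\Gamma'<\sigma_*$, where $\sigma_*^2$ is the efficient information of the ordinary copula model with unknown margins. The margins do not appear in \eqref{eq:wn}. Every test, estimator or confidence band designed for \eqref{eq:wn} therefore keeps its distribution when applied to the transformed data, up to a vanishing error, under null and alternative hypotheses alike. We also prove a converse, and show that none of the three bounds $d/2$, $d/4$ and $\sigma_*$ can be improved.

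The closest results belong to the theory of asymptotic equivalence. White noise approximations are known for Gaussian regression \citep{BL,Reiss}, density estimation \citep{Nussbaum,RSH} and regression in a one-parameter family \citep{GN}, where a variance-stabilizing drift as in \eqref{eq:wn} appears. Extensions cover unknown variances \citep{Carter}, robust regression \citep{CZ} and additive regression \citep{JMR}. That theory approximates an entire experiment, which in general fails below smoothness $d/2$ \citep{BZ}. Our nuisance may be rougher than this, and at each $x$ it consists of two whole distribution functions. For $\beta<d/2$ it cannot be estimated at the rate $n^{-1/4}$ that first-order corrections require. The threshold $d/4$ is familiar from the estimation of a single functional \citep{BM,Robins}. Here it suffices for all decision problems about $\eta$ simultaneously. We know of no earlier reduction of this kind for conditional copulas.

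Section~\ref{s:red} describes the transformation and states the main theorems. Section~\ref{s:app} applies them to testing, and Section~\ref{s:con} concludes. The conditions on the copula family and all proofs are in the Appendix.

\section{Gaussian reduction for copula functions}\label{s:red}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from \eqref{eq:model}. Write $\Hol(s,L)$ for the ball of radius $L$ in the usual H\"older norm of order $s$ on $[0,1]^d$. Fix a nondegenerate compact interval $T$ and constants $L>\max(1,\max_{t\in T}|t|)$ and $L_0>1$. The model is defined by three conditions.
\begin{itemize}
\item[(C1)] The covariate density satisfies $f\in\Hol(\beta,L)$ and $f\ge 1/L$.
\item[(C2)] The calibration function belongs to $\Hol(s,L)$ and takes values in $T$.
\item[(C3)] The conditional margins are continuous distribution functions, and $x\mapsto H_x(A)$ belongs to $\Hol(\beta,L_0)$ for every Borel set $A\subset\RR^2$.
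\end{itemize}
For $\beta\le1$, condition (C3) is H\"older continuity of $H_x$ in total variation. It requires no densities, moments or smoothness in $y$. For the Frank family and $\beta\le s$, it holds with a suitable $L_0$ whenever the margins have densities on $[0,1]$ that are $\beta$-H\"older in $x$, uniformly in $y$. Conditions (C4)--(C6) in the Appendix concern only the copula family. Throughout, ``smooth'' means infinitely differentiable.

Let $c_t$ be the density of $C_t$. Put $\ell(t,u)=\log c_t(u)$ and $\ell_1=\partial\ell/\partial t$, write $\partial_j=\partial/\partial u_j$, and let $\|\cdot\|_t$ be the norm of $L^2(c_t)$. Perturbing the two margins in the directions $\alpha=(\alpha_1,\alpha_2)$ produces the score
\[
S_t\alpha(u)=\sum_{j=1}^2\{\alpha_j'(u_j)+\alpha_j(u_j)\,\partial_j\ell(t,u)\}.
\]
The efficient information \citep[Section 4.7]{BKRW} is the square of
\begin{equation}\label{eq:info}
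\sigma_*(t)=\inf\{\|\ell_1-S_t\alpha\|_t:\ \alpha_1,\alpha_2\in C_c^\infty(0,1)\}.
\end{equation}
This function is continuous and positive by Lemma~\ref{lem:info}. For the Gaussian copula with correlation $t$ it equals $(1-t^2)^{-1}$ \citep{KW}, so its primitive is Fisher's $z$-transformation.

\subsection{Proposed transformation for the conditional copula model}\label{s:constr}

Fix a smooth $\Gamma$ with $0<\Gamma'<\sigma_*$ on $T$. For a polynomial $J$ in two variables, define $m_J(t)=\int Jc_t$ and
\[
\varphi_{J,t}(u)=J(u)-m_J(t)+\sum_{j=1}^2\int(\mathbf 1\{u_j\le v_j\}-v_j)\,\partial_jJ(v)\,c_t(v)\,dv .
\]
The latter is the influence function of the rank statistic with score $J$. By Lemma~\ref{lem:info} and compactness, there are $\epsilon>0$ and finitely many polynomials such that each $\tilde t\in T$ can be measurably assigned one of them, $J$, with
\begin{equation}\label{eq:J}
m_J'(t)\ge\epsilon,\qquad \Gamma'(t)^2\|\varphi_{J,t}\|_t^2\le(1-5\epsilon)\,m_J'(t)^2
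\qquad(t\in T,\ |t-\tilde t|\le\epsilon).
\end{equation}
The transformation has four steps. It uses a small constant $b>0$ and large fixed integers $q$ and $k_0$, which are chosen in the proof.

\medskip\noindent\emph{Step 1: cells and pilot values.}
Divide $[0,1]^d$ into cubes $Q$ of side $h$, where $nh^d\asymp n^b$. Let $n_Q$ be the number of observations in $Q$, and put $\hat f=\max\{n_Q/(nh^d),1/(2L)\}$ on $Q$. Compute Kendall's tau from the first $\lfloor n_Q^{1/2}\rfloor$ of these observations. Let $\tilde t\in T$ be the parameter whose tau is closest to it, and let $J$ be the polynomial assigned to $\tilde t$.

\medskip\noindent\emph{Step 2: a polynomial rank functional.}
A \emph{polynomial functional} of a finite signed measure $\mu$ is a finite sum of integrals of bounded kernels against the product measures $\mu^{\otimes l}$, $l\ge0$. Two examples on $\RR^2$ are
\[
R_J(\mu)=\int J\big(\mu\{y':y_1'\le y_1\},\,\mu\{y':y_2'\le y_2\}\big)\,\mu(dy),
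\qquad v(\mu)=\sum_{i=0}^q\{1-\mu(\RR^2)\}^i .
\]
Let $\psi$ be the Taylor polynomial of degree $q$ of $\Gamma\circ m_J^{-1}$ at $m_J(\tilde t)$. Then
\[
\Psi(\mu)=\psi\big[R_J\{v(\mu)\mu\}\big]
\]
is also a polynomial functional. Write its derivative at $\mu$ in the direction $\nu$ as $\int\dot\Psi(\mu;y)\,\nu(dy)$.

\medskip\noindent\emph{Step 3: unbiased estimation.}
Rescale $Q$ to the unit cube, with coordinate $\xi$. Let $e=(e_1,\dots,e_r)^T$ be an orthonormal basis of the polynomials in $\xi$ of degree at most $\max(s,\beta)$. For a law $P$ of $(\xi,Y)$, define the signed measures
\[
\bar p_\xi(A)=\int e(\xi)^Te(\xi')\,\mathbf 1\{y\in A\}\,P(d\xi',dy)
\]
and the vector
\begin{equation}\label{eq:theta}
\vartheta(P)=\int e(\xi)\Big\{\Psi(\bar p_\xi)-\int\dot\Psi(\bar p_\xi;y)\,\bar p_\xi(dy)\Big\}d\xi
+\int e(\xi)\,\dot\Psi(\bar p_\xi;y)\,P(d\xi,dy).
\end{equation}
This is a polynomial functional of $P$, so it is the mean of a U-statistic with a bounded symmetric kernel. Divide the remaining observations of the cell into blocks of size $k_0$, and compute this U-statistic on each block.

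\medskip\noindent\emph{Step 4: making the errors Gaussian.}
Lemma~\ref{lem:gauss} turns the block statistics into a vector $Z_Q$ whose law is very close to $N\{\vartheta(P),(1-\epsilon)n_Q^{-1}I\}$. It averages most of them and adds a little noise, whose density is estimated from the others so as to cancel the higher cumulants. Let $\Pi$ be the $L^2$ projection onto the cellwise polynomials spanned by $e$. With an independent Brownian sheet $W'$, set
\begin{equation}\label{eq:assemble}
dZ'(x)=Z_Q^Te(\xi)\,dx+\{(1-\epsilon)/(n\hat f)\}^{1/2}(I-\Pi)\,dW'(x),\qquad x\in Q.
\end{equation}
Finally, obtain $Z$ by adding independent white noise with variance function $\epsilon/(n\hat f)$. If some cell has too few observations for these steps, set $Z=0$.

\medskip
The responses enter only through their ranks within cells. The conditional margins are never estimated.

\subsection{Asymptotic distribution of the transformed data}

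Denote the law of the process \eqref{eq:wn} by $\WN_{\eta,f}$.

\begin{thm}\label{thm:red}
Assume {\rm(C1)--(C6)} with $s>d/2$ and $\beta>d/4$. Let $\Gamma$ be smooth with $0<\Gamma'<\sigma_*$ on $T$, and let
\[
0<\kappa<\frac{\min(s,2\beta)}{d}-\frac12 .
\]
The tuning constants can be chosen so that the law of $(\hat f,Z)$ is within $Cn^{-\kappa}$, in total variation, of the law of $(\hat f,Z^\circ)$, where $Z^\circ$ has conditional law $\WN_{\eta,\hat f}$ given $\hat f$. If $f$ is known, the last step can be modified so that the law of $Z$ is within $Cn^{-\kappa}$ of $\WN_{\eta,f}$. The constant $C$ does not depend on $f$, $\eta$ or the margins.
\end{thm}

The error can be much smaller than $n^{-1/2}$. For example, if $d=1$ and $s=\beta=2$, any $\kappa<3/2$ is allowed.

\begin{rem}
The construction has a version that uses no copula family. Assume {\rm(C1)} and {\rm(C3)} with $\beta>d/4$. Let $\eta(x)$ denote Kendall's tau of $H_x$, and assume {\rm(C2)} with $s>d/2$ and $T\subset(-1,1)$. Then the conclusion of Theorem~\ref{thm:red} holds for every smooth $\Gamma$ with $0<\Gamma'(t)<\{2(1-t^2)\}^{-1/2}$.
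\end{rem}

The next result goes in the opposite direction. When the margins vary with $\eta$ in an unfavourable way, white noise with slightly more information reproduces the entire sample.

\begin{thm}\label{thm:conv}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(C4)--(C6)} with $s>d/2$ and $f$ known. Let $\Gamma$ be smooth with $\Gamma'>\sigma_*$ on $T$. There are continuous distribution functions $G_j(\cdot\,;t)$, $j=1,2$, $t\in T$, with the following property. An observation from $\WN_{\eta,f}$ can be transformed, by a randomization not depending on $\eta$, into data whose law is within $o(1)$ in total variation of that of a sample of size $n$ from \eqref{eq:model} with margins $F_{j|x}=G_j\{\cdot\,;\eta(x)\}$. The error is uniform in $\eta$. These margins satisfy {\rm(C3)} if $\beta\le s$ and $L_0$ exceeds a constant depending on $\Gamma$ and the other fixed quantities.
\end{thm}

To discuss sharpness, let $f$ be known. Let $\delta_n$ be the infimum, over all randomized transformations of the sample, of the largest total variation distance from $\WN_{\eta,f}$ over the model. This is Le Cam's deficiency.

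\begin{thm}\label{thm:sharp}
Assume {\rm(C1)--(C6)}, and let $\Gamma$ be any smooth function with $\Gamma'>0$ on $T$.
\begin{itemize}
\item[\rm(a)] If $\beta<d/4$, then $\liminf\delta_n\ge1/2$, even when $\eta$ is known to be constant.
\item[\rm(b)] If $\beta\le s<d/2$, then $\liminf\delta_n\ge1/2$, even when the margins are known to be uniform.
\item[\rm(c)] If $\Gamma'(t)>\sigma_*(t)$ for some $t\in T$, then $\liminf\delta_n>0$, whatever $s$ and $\beta$ are.
\end{itemize}
\end{thm}

Part (a) holds for every regular family, and however much information one is prepared to give up. The reason is that rapid, correlated oscillations of the two margins can imitate a change of order $n^{-1/2}$ in the copula parameter.

\section{Application to Testing}\label{s:app}

\subsection{The Wilks phenomenon}

Let $V$ be a linear space of functions, and consider $\mathrm H_0:\Gamma(\eta)\in V$. This covers constancy of $\eta$ and the absence of an effect of a given covariate. It also covers linearity or additivity of $\eta$, by taking $\Gamma(t)=\sigma t$ with $0<\sigma<\min_T\sigma_*$. Call a real statistic $\lambda(Z,\hat f)$ \emph{invariant} if adding an element of $V$ to the drift of $Z$ leaves it unchanged. Let $p_n$ be its upper-tail p-value, computed under white noise with zero drift and variance function $1/(n\hat f)$.

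\begin{cor}\label{cor:wilks}
Under the conditions of Theorem~\ref{thm:red} and under $\mathrm H_0$, every invariant statistic satisfies $\Pr(p_n\le\alpha)\le\alpha+Cn^{-\kappa}$ for all $\alpha\in(0,1)$. If its zero-drift distribution is continuous, then $|\Pr(p_n\le\alpha)-\alpha|\le Cn^{-\kappa}$. The constant is that of Theorem~\ref{thm:red}, so it is the same for all statistics.
\end{cor}

The GLRT statistic for the transformed data is
\[
\lambda_n=\mathbb L_n(\hat\gamma)-\mathbb L_n(\tilde\gamma),\qquad
\mathbb L_n(\gamma)=n\int\gamma\hat f\,dZ-\frac n2\int\gamma^2\hat f\,dx,
\]
where $\tilde\gamma$ and $\hat\gamma$ estimate the drift under the null and the alternative. It is invariant whenever both estimators are equivariant under shifts in $V$. For the linear null with one covariate, this includes local linear estimators and cubic smoothing splines. The smoothing parameter may be selected from the null residuals in any way, provided that the selection is repeated when the zero-drift distribution is simulated. If $\tilde\gamma$ and $\hat\gamma$ maximize $\mathbb L_n$ over nonrandom finite-dimensional spaces $V\subset V_1$, then the null law of $2\lambda_n$ is within $Cn^{-\kappa}$ of $\chi^2_{\dim V_1-\dim V}$, whatever the dimensions.

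\subsection{Optimal power}

Take any set of calibration functions satisfying (C2), and any loss with values in $[0,1]$ that depends only on $\eta$ and the action. Both may change with $n$. Let $\mathcal R_n$ be the minimax risk in model \eqref{eq:model}, with the margins unknown subject to (C3). Let $\mathcal R_n(\Gamma)$ be the minimax risk in model \eqref{eq:wn}.

\begin{cor}\label{cor:risk}
Assume {\rm(C1)--(C6)} with $f$ known, $s>d/2$ and $d/4<\beta\le s$. Let $\Gamma_-$ and $\Gamma_+$ be smooth with $0<\Gamma_-'<\sigma_*<\Gamma_+'$, and let $L_0$ be as large as Theorem~\ref{thm:conv} requires for $\Gamma_+$. Then
\[
\mathcal R_n(\Gamma_+)-o(1)\le\mathcal R_n\le\mathcal R_n(\Gamma_-)+o(1).
\]
\end{cor}

Since $\sigma_*$ is continuous, one can take $\Gamma_+=(1+\epsilon)\Gamma_-$ for any $\epsilon>0$. The two bounds then refer to one Gaussian model at two sample sizes whose ratio is arbitrarily close to one. This is precise enough to identify exact constants, as the next result shows for the simplifying assumption. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

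\begin{cor}\label{cor:erm}
Assume {\rm(C4)--(C6)}. Let $d=1$ and $f\equiv1$, let $k\ge2$ be an integer, and let the margins be unknown subject to {\rm(C3)} with $1/4<\beta<k-1/2$. Consider testing that $\eta$ is a constant in $T$ against the alternative that $\eta$ is a periodic $T$-valued function with
\[
\int\{\eta^{(k)}\}^2\le R^2,\qquad \int\Big(\eta-\int\eta\Big)^2\ge r_n^2 .
\]
Put $\sigma_0=\min_T\sigma_*$ and
\[
u_n(\sigma)^2=\frac{\pi(2k+1)}{(4k+1)^{1+1/(2k)}}\;R^{-1/k}\,n^2\sigma^4\,r_n^{4+1/k}.
\]
If $u_n(\sigma_0)\to u\in(0,\infty)$, then the largest minimum power attainable by a test of level $\alpha$ converges to $\Phi(u-z_\alpha)$.
\end{cor}

\section{Conclusion}\label{s:con}

For a regular family with $s>d/2$ and $\beta>d/4$, inference on the calibration function can be carried out in a Gaussian model that contains no margins. The copula family enters that model only through its efficient information, of which an arbitrarily small fraction is lost.

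Several limitations remain. The transformation is randomized, its constants may be large, and we have not studied its behaviour in small samples. Our results concern statistics of the transformed data, so they do not justify inserting estimated margins into the original GLRT. Corollary~\ref{cor:risk} requires $\beta\le s$, and margins known to be smoother than $\eta$ may permit smaller risks. Finally, we do not treat the boundary cases $s=d/2$, $\beta=d/4$ and $\Gamma'=\sigma_*$.

\appendix
\numberwithin{equation}{section}
\section{Regularity Conditions and Technical Proofs}

Put $D_j=u_j(1-u_j)\partial_j$ and $\Lambda(u)=1+\sum_{j=1}^2|\log\{u_j(1-u_j)\}|$. The copula family is called \emph{regular} if it satisfies the following conditions.
\begin{itemize}
\item[(C4)] The function $\ell$ is finite and smooth on $T\times(0,1)^2$. Each derivative $\partial_t^iD_1^jD_2^k\ell$ of positive order is bounded in absolute value by $C\Lambda^C$, where $C$ may depend on $(i,j,k)$.
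\item[(C5)] The integrals $\int(D_1\ell)^2c_t\,du_2$ and $\int(D_2\ell)^2c_t\,du_1$ are bounded on $T\times(0,1)$.
\item[(C6)] Kendall's tau of $C_t$ has a nonvanishing derivative on $T$.
\end{itemize}
The Frank density is smooth and positive on the closed square, which gives (C4) and (C5). For the Clayton family with positive parameter and the Gumbel family with parameter above one, differentiation in the variables $-\log u_j$ gives (C4) and shows that $D_j\ell$ is bounded. For the Gaussian family, $\ell$ is quadratic in $z_j=\Phi^{-1}(u_j)$, which gives (C4), and $D_1\ell$ is a bounded multiple of $z_2-tz_1$, which gives (C5). Condition (C6) follows in all four cases from the standard formulas for tau.

We use some further notation. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$, and $\tO$ hides powers of $\log n$. The variation norm of a signed measure is $\|\mu\|$. All bounds are uniform over the model.

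A family of positive densities $p_\theta$ on $(0,1)^2$, indexed by a compact convex Euclidean set, is \emph{tame} if $\log p_\theta$ is smooth in $\theta$, each of its $\theta$-derivatives is bounded by $C\Lambda^C$, and $\int_{\Lambda>a}p_\theta\le Ce^{-a/2}$ for all $a$. Tameness has two consequences.
\begin{itemize}
\item The map $\theta\mapsto\int_Ap_\theta$ is smooth, with bounds on its derivatives that do not depend on $A$.
\item The set $\Omega_n=\{\Lambda\le\log^2n\}$ has a complement of negligible probability, and on $\Omega_n$ every derivative of $\log p_\theta$ is $\tO(1)$.
\end{itemize}
Suppose that $G_j(\cdot\,;\theta)$ are increasing diffeomorphisms of $(0,1)$, jointly smooth and equal to the identity outside a fixed compact interval. By (C4) and the chain rule, the densities of $C_t\{G_1(u_1;\theta),G_2(u_2;\theta)\}$ then form a tame family in $(t,\theta)$.

The proofs rest on two lemmas, which are proved at the end of the Appendix.

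\begin{lem}\label{lem:gauss}
Fix $r$, $A$, $\epsilon>0$ and $K$. For each $N$ there is a randomized statistic of $N$ vectors in $\RR^r$ with the following property. If the vectors are independent with any common law that is supported in the ball of radius $A$ and has mean $\mu$ and covariance matrix $\Sigma\le I$, then the law of the statistic is within $CN^{-K}$ of $N\{\mu,(1+\epsilon)N^{-1}I\}$ in total variation. The constant $C$ depends only on $r$, $A$, $\epsilon$ and $K$.
\end{lem}

\begin{lem}\label{lem:info}
Under {\rm(C4)--(C6)}, the function $\sigma_*$ is continuous and positive on $T$, and
\[
\sigma_*(t)=\sup_J\ m_J'(t)/\|\varphi_{J,t}\|_t,
\]
where the supremum is over polynomials $J$ with $\varphi_{J,t}\ne0$.
\end{lem}

Lemma~\ref{lem:gauss} inverts an Edgeworth expansion by means of a signed density, and the proof of Theorem~\ref{thm:conv} uses rejection sampling. Rejection sampling and signed kernels were used for reductions between specified parametric models by \citet{BBH} and \citet{LBP}. In Lemma~\ref{lem:gauss} the input law is unknown, and the key point is that the signed density can be estimated without bias.

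\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:red}.}
Choose $b>0$ so small that $n^{1/2}(h^s+h^{2\beta})=O(n^{-\kappa})$, and put $K=\kappa+1$.

\emph{Conditioning.}
By Bernstein's inequality, outside an event of negligible probability, $n_Q\asymp n^b$ and $\hat f=n_Q/(nh^d)$ for every cell, and $\|\hat f-f\|_\infty=o(1)$. Condition on cell labels in this event. The cells are then independent. Within $Q$, the observations are independent with law $P(d\xi,dy)=p_\xi(dy)\,d\xi$, where
\[
p_\xi=w(\xi)H_x,\qquad w(\xi)=f(x)\Big/\Big(h^{-d}\int_Qf\Big),
\]
and $x\in Q$ is the point with coordinate $\xi$. Let $x_Q$ be the centre of $Q$, and write $H=H_{x_Q}$ and $t=\eta(x_Q)$.

For every Borel set $A$, the function $\xi\mapsto p_\xi(A)$ is within $Ch^\beta$ of a polynomial in the span of $e$, by (C1) and (C3). Its projection on that span is $\bar p_\xi(A)$, and the projection is bounded in the supremum norm. Taking the supremum over $A$ gives
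\begin{equation}\label{eq:approx}
\|p_\xi-\bar p_\xi\|\le Ch^\beta,\qquad \|p_\xi-H\|+|w(\xi)-1|\le Ch^{\min(\beta,1)}.
\end{equation}
In particular, the mean of the pilot tau is within $Ch^{\min(\beta,1)}$ of the tau of $C_t$. The inequality of \citet{H63} for U-statistics, with (C2) and (C6), shows that for some $\gamma>0$
\begin{equation}\label{eq:pilot}
\sup_{x\in Q}|\tilde t-\eta(x)|\le n^{-\gamma}\quad\text{for every cell},
\end{equation}
outside an event of negligible probability. Condition also on pilot observations satisfying \eqref{eq:pilot}. The degrees of $\Psi$ and $\vartheta$ and the bounds on their kernels are uniform in $\tilde t$.

\emph{Bias.}
We have $v(p_\xi)p_\xi=[1-\{1-w(\xi)\}^{q+1}]H_x$. Since the margins are continuous, $R_J(H_x)=m_J\{\eta(x)\}$. By \eqref{eq:approx}, \eqref{eq:pilot} and Taylor's theorem, a sufficiently large fixed $q$ gives
\[
\Psi(p_\xi)=\Gamma\{\eta(x)\}+O(n^{-K}).
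\]
The second derivative of $\Psi$ is bounded on sets that are bounded in variation norm. Hence
\[
\Psi(\bar p_\xi)+\int\dot\Psi(\bar p_\xi;y)\,(p_\xi-\bar p_\xi)(dy)=\Psi(p_\xi)+O(h^{2\beta}).
\]
Integrating against $e(\xi)$ and using \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:bias}
|\vartheta(P)-\gamma_Q|\le C(h^{2\beta}+n^{-K}),\qquad \gamma_Q=\int e(\xi)\,\Gamma\{\eta(x)\}\,d\xi .
\end{equation}

\emph{Variance.}
The derivative of $\mu\mapsto v(\mu)\mu$ at $H$ sends $\nu$ to $\nu-\nu(\RR^2)H$. Differentiating $R_J$ and using continuity of the margins therefore gives
\[
\dot\Psi(H;y)=\psi'\{m_J(t)\}\ \varphi_{J,t}\{F_{1|x_Q}(y_1),F_{2|x_Q}(y_2)\}.
\]
This function has mean zero under $H$. Since $\psi'\{m_J(t)\}=\Gamma'(t)/m_J'(t)+o(1)$, its variance is at most $1-5\epsilon+o(1)$ by \eqref{eq:J}.

Now differentiate \eqref{eq:theta} at $P_0=d\xi\otimes H$, where $\bar p_\xi\equiv H$. The two terms containing the second derivative of $\Psi$ cancel. The influence function of $\vartheta$ at $P_0$ is thus $e(\xi)\dot\Psi(H;y)$, with covariance matrix at most $\{1-5\epsilon+o(1)\}I$. For a bounded kernel, this covariance matrix is a Lipschitz function of the underlying law in variation norm. By \eqref{eq:approx}, its value $\Sigma_P$ at $P$ is at most $(1-4\epsilon)I$ for large $n$.

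The variance formula of \citet{H48} shows that a block statistic has covariance matrix $k_0^{-1}\{\Sigma_P+O(k_0^{-1})\}$. Fix $k_0$ so that this is at most $(1-3\epsilon)k_0^{-1}I$.

\emph{Gaussian approximation.}
The block statistics in $Q$ are independent, identically distributed and bounded, with mean $\vartheta(P)$. Their number is $N_Q=\{1+o(1)\}n_Q/k_0\asymp n^b$. Multiply them by $\{k_0/(1-3\epsilon)\}^{1/2}$, apply Lemma~\ref{lem:gauss} with exponent $K/b$, and undo the scaling. The result is within $O(n^{-K})$ of a Gaussian vector with mean $\vartheta(P)$ and covariance matrix
\[
\frac{(1+\epsilon)(1-3\epsilon)}{k_0N_Q}\,I\ \le\ \frac{1-\epsilon}{n_Q}\,I .
\]
Adding independent Gaussian noise to reach the right-hand side defines $Z_Q$.

There are fewer than $n$ cells, so these errors sum to $O(n^{-\kappa})$. The total variation distance between two Gaussian laws with a common covariance is at most the Mahalanobis distance between their means. By \eqref{eq:bias}, replacing every $\vartheta(P)$ by $\gamma_Q$ therefore costs $O\{n^{1/2}(h^{2\beta}+n^{-K})\}=O(n^{-\kappa})$.

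If the $Z_Q$ are independent and exactly $N\{\gamma_Q,(1-\epsilon)n_Q^{-1}I\}$, then \eqref{eq:assemble} is white noise with drift $\Pi\Gamma(\eta)$ and variance function $(1-\epsilon)/(n\hat f)$. The final addition of noise raises the variance function to $1/(n\hat f)$. If $f$ is known, raise it instead to $1/(nf)$, which is possible because $\|\hat f-f\|_\infty=o(1)$. Replacing the drift by $\Gamma(\eta)$ costs $O(n^{1/2}h^s)=O(n^{-\kappa})$. The resulting law depends on the conditioning variables only through $\hat f$, or not at all when $f$ is known. Integrating over them completes the proof. \hfill$\Box$

\medskip
For the Remark, replace $R_J(\mu)$ by $\iint\mathrm{sgn}(y_1-y_1')\,\mathrm{sgn}(y_2-y_2')\,\mu(dy)\mu(dy')$, and $m_J$ by the identity. Under $H\otimes H$ this kernel has variance $1-t^2$, so its first Hoeffding projection has variance at most $(1-t^2)/2$. The influence function is twice that projection and has variance at most $2(1-t^2)$. Thus \eqref{eq:J} holds, and the rest of the proof is unchanged.

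\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:conv}.}
\emph{The submodel.}
Near each $t\in T$, some fixed $\alpha\in C_c^\infty(0,1)^2$ satisfies $\|\ell_1-S_t\alpha\|_t<\Gamma'(t)$. Combine finitely many of these by a smooth partition of unity in $t$. By convexity of the norm, this gives a smooth $\alpha_t$, supported in a fixed compact interval, and $\epsilon>0$ such that
\[
\sigma_\circ(t)^2:=\|\ell_1-S_t\alpha_t\|_t^2\le(1-7\epsilon)\,\Gamma'(t)^2\qquad(t\in T).
\]
Define $G_j$ by the flow
\begin{equation}\label{eq:flow}
\partial_tG_j(u;t)=-\alpha_{t,j}\{G_j(u;t)\},\qquad G_j(u;\min T)=u.
\end{equation}
The densities $p_t=c_t(G_1,G_2)\,G_1'G_2'$ form a tame family. Their score is $(\ell_1-S_t\alpha_t)(G_1,G_2)$, so their Fisher information is $\sigma_\circ^2\ge\sigma_*^2>0$. The probability $H_x(A)$ is a smooth function of $\eta(x)$, with derivative bounds independent of $A$. This proves the assertion about (C3).

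\emph{Reduction to an exponential family.}
Say that a white noise observation has \emph{size} $a$ if its variance function is $1/(af)$. By randomization, an observation of size $n$ can be split into independent observations with the same drift and any sizes adding up to $n$.

Use a piece of size $\epsilon n$ to estimate $\eta$. A cellwise polynomial projection attains the usual uniform rate $(\log n/n)^{s/(2s+d)}$, whose exponent exceeds $1/4$. Round the estimate to a sufficiently fine finite net of the class (C2). This gives $\tilde\eta$ in that class with $\|\tilde\eta-\eta\|_\infty\le\rho=n^{-1/4-\gamma}$, for some $\gamma>0$, with probability $1-o(1)$. Condition on such a value of $\tilde\eta$.

Take cells as in Section~\ref{s:constr}, with $b<1/2$ so small that $nh^{2s}$ decreases as a power of $n$. Put $\Delta=\Pi\{\Gamma(\eta)-\Gamma(\tilde\eta)\}$. Then $\|\Delta\|_\infty\le C\rho$, and $\Delta$ is uniformly within $Ch^s$ of $\Gamma(\eta)-\Gamma(\tilde\eta)$. After subtracting $\Gamma(\tilde\eta)$, we may assume at a cost of $o(1)$ that the remaining observation, of size $(1-\epsilon)n$, has drift $\Delta$.

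Let $n'=n+n^{2/3}$. It suffices to simulate a Poisson process with intensity $n'f(x)p_{\eta(x)}(u)$. Indeed, this process has at least $n$ points with probability $1-o(1)$, and $n$ of them chosen in random order form the required sample. Put
\[
g(x,u)=\frac{\partial_t\log p_t(u)}{\Gamma'(t)}\bigg|_{t=\tilde\eta(x)},
\]
and replace the intensity by
\begin{equation}\label{eq:expfam}
n'f(x)\,p_{\tilde\eta(x)}(u)\,\exp\{\Delta(x)g(x,u)\}\,\mathbf 1\{u\in\Omega_n\}.
\end{equation}
On $\Omega_n$, the logarithms of the two intensities differ by $\tO(\rho^2+h^s)$. The total variation distance between Poisson processes is at most the $L^2$ distance between the square roots of their intensities. The replacement therefore costs $\tO\{n^{1/2}(\rho^2+h^s)\}=o(1)$.

\emph{One cell.}
Let $B=\lceil\log^2n\rceil$. Over a cell $Q$, the process \eqref{eq:expfam} is a superposition of $B$ independent copies of a process with intensity $e^{\Delta g}\nu$, where $\nu$ is known. Choose a basis $\tilde e$ of the polynomials on $Q$ such that the vector $a(x,u)=\tilde e(x)g(x,u)$ satisfies $\int aa^Td\nu=I$, and write $\Delta=\theta^T\tilde e$. The integral $\int_{\Omega_n}g^2p_{\tilde\eta(x)}\,du$ is bounded away from zero and is at most $1-7\epsilon$. Consequently
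\[
\sup|a|=\tO(n^{-b/2}),\qquad|\theta|^2\le C\rho^2n^b=o(1),\qquad
I\le(1-7\epsilon)\frac{n'}B\int_Q\tilde e\tilde e^Tf,
\]
where the supremum is over $Q\times\Omega_n$.

Let $P_\theta$ be the law of one copy. Let $S$ be the sum of $a$ over its points, minus $\int a\,d\nu$. Then $dP_\theta/dP_0=\exp\{\theta^TS-\mathcal K(\theta)\}$, where
\begin{equation}\label{eq:cum}
\mathcal K(\zeta)=\int(e^{\zeta^Ta}-1-\zeta^Ta)\,d\nu=\tfrac12\zeta^T\zeta+o(1)
\end{equation}
uniformly over complex $\zeta$ with $|\zeta|\le2\log n$.

Put $v=1/(1+\epsilon)$. A white noise piece of size $(1-7\epsilon)(1+\epsilon)n'/B$ has information matrix at least $v^{-1}I$ for $\theta$. It therefore yields, after adding noise, a vector $z\sim N(\theta,vI)$. For large $n$, at least $(1+4\epsilon)B$ independent pieces are available.

\emph{Rejection sampling.}
Define
\[
k(z,S)=(1-v)^{-r/2}\exp\Big\{\frac{|S|^2}2-\frac{|S-z|^2}{2(1-v)}\Big\},\qquad \bar k(z)=\int k(z,S)\,dP_0.
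\]
A Gaussian integration gives $k(z,S)=\E\exp(\zeta^TS-\zeta^T\zeta/2)$, where $\zeta=z+iv^{1/2}V$ and $V\sim N(0,I)$. Thus
\[
\bar k(z)=\E\exp\{\mathcal K(\zeta)-\zeta^T\zeta/2\}.
\]
Let $|z|\le\log n$. By \eqref{eq:cum}, the integrand is $1+o(1)$ when $|V|\le\log n$. For every $V$, its modulus is at most $\exp\{\mathcal K(z)-|z|^2/2+v|V|^2/2\}\le2e^{v|V|^2/2}$, which is integrable because $v<1$. Hence $\bar k(z)=1+o(1)$ uniformly for $|z|\le\log n$.

Each piece supplies one trial. Reject the trial if $|z|>\log n$. Otherwise accept it with probability $v\bar k(z)$, which is at most one for large $n$. On acceptance, draw a point configuration from $k(z,S)\,dP_0/\bar k(z)$. None of this requires $\theta$.

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. Completing the square gives
\[
k(z,S)\,\phi_{vI}(z-\theta)=e^{\theta^TS-|\theta|^2/2}\ \phi_{v(1-v)I}\{z-vS-(1-v)\theta\}.
\]
The subprobability law of an accepted configuration is therefore
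\[
v\,e^{\mathcal K(\theta)-|\theta|^2/2}\,\pi(S)\,dP_\theta,\qquad
\pi(S)=\Pr\big[\,|vS+(1-v)\theta+\{v(1-v)\}^{1/2}V|\le\log n\ \big|\ S\big].
\]
By \eqref{eq:cum}, $\int e^{\lambda^TS}dP_\theta\le Ce^{|\lambda|^2}$ for real $|\lambda|\le\log n$. Chernoff's bound then shows that $\int\{1-\pi(S)\}\,dP_\theta$ is negligible. So a trial succeeds with probability $v+o(1)$, and given success its output is within a negligible distance of $P_\theta$.

Since $(1+4\epsilon)v>1$ and $B\ge\log^2n$, at least $B$ trials succeed outside an event of negligible probability. Superpose the first $B$ successes. Disjoint cells use independent parts of the white noise, and the sum of the errors over all cells is still negligible. This simulates \eqref{eq:expfam} and completes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:sharp}.}
(a) Fix an interior point $t_0$ of $T$, and write $c=c_{t_0}$. We first show that $\ell_1$ lies in the $L^2(c)$ closure of the functions
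\begin{equation}\label{eq:span}
c^{-1}\partial_1\partial_2(Bc),\qquad B(u)=\sum_{k=1}^{k_1}a_k(u_1)b_k(u_2),\quad a_k,b_k\in C_c^\infty(0,1),\ k_1\ge1.
\end{equation}
Let $g\in L^2(c)$ be orthogonal to all of them. Sums of tensor products are dense in $C_c^\infty\{(0,1)^2\}$, and $c$ is smooth and positive. Hence $\partial_1\partial_2g=0$ as a distribution, so that $g=g_1(u_1)+g_2(u_2)$ almost everywhere. Clip $g_1$ and $g_2$ to $[-M,M]$. The clipped sum is dominated by $|g|$. It is orthogonal to $\ell_1$, because the margins of $C_t$ do not depend on $t$. Letting $M\to\infty$ shows that $g$ is orthogonal to $\ell_1$, which proves the claim.

Fix $A,\epsilon>0$, and choose $B$ as in \eqref{eq:span} with $\|\ell_1-c^{-1}\partial_1\partial_2(Bc)\|_{t_0}\le\epsilon$. For small vectors $\theta,\theta'$, let $p(u;t,\theta,\theta')$ be the density of
\[
C_t\Big\{u_1+\sum_k\theta_ka_k(u_1),\ u_2+\sum_k\theta_k'b_k(u_2)\Big\}.
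\]
This family is tame, and $\sum_k\partial^2p/\partial\theta_k\partial\theta_k'=\partial_1\partial_2(Bc)$ at $(t_0,0,0)$.

Put $\rho^2=An^{-1/2}$. Since $\beta<d/4$, we can choose $h$ with $nh^d=n^{-\gamma}$ for some $\gamma>0$ and $\rho h^{-\beta}\to0$. Take $\chi\in C_c^\infty\{(-1,1)^d\}$ with $\sum_{l\in\mathbb Z^d}\chi^2(\cdot-l)=1$, and let
\[
\theta_k(x)=\rho\sum_l\omega_{kl}\,\chi(x/h-l),\qquad \theta_k'(x)=\rho\sum_l\omega_{kl}'\,\chi(x/h-l),
\]
where the $\omega_{kl}$ are independent fair signs. Consider two priors. Under the first, $\eta\equiv t_0$ and $\omega'=\omega$. Under the second, $\eta\equiv t_0+\rho^2$ and $\omega'$ is an independent copy of $\omega$. The $\beta$-H\"older norms of $\theta$ and $\theta'$ tend to zero. By tameness, (C3) holds under both priors for large $n$.

Condition on the covariates. As in \citet{Shen}, we use the components of a sparse random graph. Join two covariates when their maximum-norm distance is less than $2h$. Under either prior, responses in different components are independent. The expected number of nonisolated points is $O(n^{1-\gamma})$. For fixed $j$, the probability that some component has more than $j$ points is $O(n^{1-j\gamma})$. Fix $j>1/\gamma$.

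At an isolated point, let $\bar p_1$ and $\bar p_2$ be the two mixture densities. The first two moments of $(\theta,\theta')$ agree under the priors, except that $\E\theta_k\theta_k'$ equals $\rho^2$ under the first and zero under the second. On $\Omega_n$, Taylor's theorem gives $\bar p_i=c\{1+o(1)\}$ and
\[
\bar p_2-\bar p_1=\rho^2\{\ell_1c-\partial_1\partial_2(Bc)\}+\tO(\rho^3)\,c.
\]
The squared Hellinger distance $\int(\bar p_2^{1/2}-\bar p_1^{1/2})^2$ is thus at most $\rho^4\{\epsilon^2+o(1)\}$.

For a component with at most $j$ points, the terms linear in $(\theta,\theta')$ average to zero. Both mixture densities are then $\{1+\tO(\rho^2)\}\prod_ic(u_i)$ when all $u_i$ lie in $\Omega_n$, and their squared Hellinger distance is $\tO(\rho^4)$. Squared Hellinger distance is subadditive over independent components. It follows that the two mixture laws of the sample are within $A\epsilon+o(1)$ in total variation.

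The distance between the two corresponding laws $\WN_{\eta,f}$ tends to $2\Phi\{A\Gamma'(t_0)/2\}-1$. By the triangle inequality,
\[
2\liminf\delta_n\ge2\Phi\{A\Gamma'(t_0)/2\}-1-A\epsilon .
\]
Let $\epsilon\to0$ and then $A\to\infty$.

\medskip
(b) We adapt the sign-recovery argument of \citet{BZ}. Since $s<d/2$, the unit cube can be divided into $m=h^{-d}$ cells with $m/n\to\infty$ and $n^{-1/2}h^{-s}\to0$. Let $\chi_j$ be a fixed nonzero smooth bump, rescaled to cell $j$. Take uniform margins and
\[
\Gamma(\eta)=\Gamma(t_0)+An^{-1/2}\sum_{j=1}^m\omega_j\chi_j,
\]
with independent fair signs $\omega_j$. The $s$-H\"older norm of $\eta-t_0$ tends to zero, so (C2) and (C3) hold for large $n$.

Under $\WN_{\eta,f}$, let $\hat\omega_j$ be the sign of $\int\chi_j\{dZ-\Gamma(t_0)\,dx\}$. These estimates are independent given $\omega$. Each is correct with probability at least $1/2+c_0Am^{-1/2}$ for large $n$, where $c_0>0$ does not depend on $A$. Hoeffding's inequality gives $\Pr(\sum_j\hat\omega_j\omega_j>0)\ge1-\exp(-2c_0^2A^2)$.

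Given the copula sample, the $\omega_j$ are independent, with posterior means $\mu_j$. At least $m-n$ of these means vanish. Given the covariates, $\E|\mu_j|$ is the total variation distance between the two possible laws of the responses in cell $j$. This is at most $CAn^{-1/2}$ times the number of those responses. Hence $\sum_j|\mu_j|=O_p(n^{1/2})=o_p(m^{1/2})$. The Berry--Esseen theorem, applied conditionally, shows that $\Pr(\sum_j\hat\omega_j\omega_j>0)\to1/2$ uniformly over all randomized sign estimates based on the sample. Therefore $\liminf\delta_n\ge1/2-\exp(-2c_0^2A^2)$, and $A$ is arbitrary.

\medskip
(c) By continuity we may take $t$ in the interior of $T$. Choose a fixed $\alpha$ with $\sigma_\circ=\|\ell_1-S_t\alpha\|_t<\Gamma'(t)$, and use the margins \eqref{eq:flow}. Compare $\eta\equiv t$ with $\eta\equiv t+n^{-1/2}$, both of which satisfy (C2) and (C3). The Hellinger affinity of the two sample laws tends to $\exp(-\sigma_\circ^2/8)$. That of the two Gaussian laws tends to the smaller number $\exp\{-\Gamma'(t)^2/8\}$. Affinity cannot decrease under a randomized transformation, and it is uniformly continuous in total variation. Thus $\liminf\delta_n>0$. \hfill$\Box$

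\bigskip
\noindent{\bf Proofs of the corollaries.}
Under $\WN_{\eta,\hat f}$ and $\mathrm H_0$, an invariant statistic has exactly its zero-drift distribution. Corollary~\ref{cor:wilks} therefore follows from Theorem~\ref{thm:red}. For Corollary~\ref{cor:risk}, compose a decision rule with the transformation of Theorem~\ref{thm:red} or Theorem~\ref{thm:conv}. Its risk changes by at most the total variation error.

For Corollary~\ref{cor:erm} we use the theorem of \citet{Ermakov}. In the model $dZ=g\,dx+(n\sigma^2)^{-1/2}dW$, consider testing $g=0$ against periodic, mean-zero $g$ with $\int\{g^{(k)}\}^2\le R^2$ and $\int g^2\ge r_n^2$, where $r_n\to0$. The largest minimum power at level $\alpha$ is $\Phi\{u_n(\sigma)-z_\alpha\}+o(1)$. It is attained by a test that uses only the nonconstant Fourier coefficients.

By Sobolev embedding, all the functions $\eta$ in question satisfy (C2) with $s=k-1/2$ and some $L$. Apply Theorem~\ref{thm:red} with $\Gamma(t)=\sigma t$ and $\sigma<\sigma_0$, followed by Ermakov's test at a level slightly below $\alpha$. Letting $\sigma$ increase to $\sigma_0$ and the level increase to $\alpha$ shows that the lower limit of the optimal power is at least $\Phi(u-z_\alpha)$.

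For the reverse bound, let $\sigma>\sigma_0$. Choose a nondegenerate compact interval $T'\subset T$, with midpoint $t_0$, on which $\sigma_*<\sigma$. Apply Theorem~\ref{thm:conv} on $T'$ with $\Gamma(t)=\sigma t$. Consider alternatives $\eta=t_0+g$ with $\int g=0$ and $r_n\le\|g\|_2\le r_n\log n$. Since $\beta<k-1/2$, interpolation shows that the $\beta$-H\"older norm of $g$ tends to zero uniformly. For large $n$ these functions take values in $T'$, and the margins of Theorem~\ref{thm:conv} satisfy (C3) with the given $L_0>1$.

A level-$\alpha$ test in the copula model thus gives a Gaussian test of level $\alpha+o(1)$, with the same power up to $o(1)$ on these alternatives. Combine it with a test for $\|g\|_2\ge r_n\log n$ whose two error probabilities tend to zero, which exists by Ermakov's theorem. That theorem then bounds the minimum power of the original test by $\Phi\{u_n(\sigma)-z_\alpha\}+o(1)$. Let $\sigma$ decrease to $\sigma_0$. \hfill$\Box$

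\subsection*{Additional Technical Details}

\noindent{\bf Proof of Lemma~\ref{lem:gauss}.}
We may assume that $N$ is large, and in this proof ``negligible'' refers to powers of $N$. Fix an integer $M>6K+2$. Set aside $M+1$ groups of $\lfloor N^{1/2}\rfloor$ vectors. Let $\bar\xi$ be the mean of the remaining $N_1$ vectors, and put $S=N_1^{1/2}(\bar\xi-\mu)$. We construct from the reserved groups a noise vector $\omega$ such that $S+\omega$ is within $O(N^{-K})$ of $N\{0,(1+\epsilon/2)I\}$. The required statistic is then $\bar\xi+N_1^{-1/2}\omega$, plus independent Gaussian noise that raises the variance from $(1+\epsilon/2)/N_1$ to $(1+\epsilon)/N$.

\emph{The ideal correction.}
Let $\Sigma_0$ be the sample covariance matrix of one reserved group, with eigenvalues clipped to $[0,1]$. By Hoeffding's inequality, $\|\Sigma_0-\Sigma\|\le N^{-1/5}$ outside an event of negligible probability. Condition on such a value. The matrix $D=(1+\epsilon/2)I-\Sigma_0$ has eigenvalues in $[\epsilon/2,1+\epsilon/2]$.

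Let $\kappa_j(z)$ be the $j$th cumulant of $z^T\xi$, where $\xi$ is one input vector, viewed as a polynomial in $z$. Define
\[
Q(z)=\frac12z^T\Sigma_0z-\sum_{j=2}^M\frac{\kappa_j(z)}{j!\,N_1^{j/2-1}},\qquad R(z)=\sum_{l=0}^M\frac{Q(z)^l}{l!}.
\]
The polynomial $Q$ has no constant term, and its coefficients are $O(N^{-1/5})$. Since the input is bounded, for real $|t|\le\log N$ we have
\[
\log\E e^{it^TS}=-\tfrac12t^T\Sigma_0t-Q(it)+O\{|t|^{M+1}N^{-(M-1)/2}\}.
\]
On the same range, $|Q(it)|\le N^{-1/6}$. It follows that
\begin{equation}\label{eq:ft}
\E(e^{it^TS})\,R(it)\,e^{-t^TDt/2}=e^{-(1+\epsilon/2)|t|^2/2}\{1+O(N^{-M/6})\},\qquad|t|\le\log N.
\end{equation}
The left-hand side is the Fourier transform of $\varrho$, the convolution of the law of $S$ with the signed density $g=R(-\nabla)\phi_D$. Both this transform and the Gaussian transform have negligible absolute integrals over $|t|>\log N$. Fourier inversion gives
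\[
\sup|\varrho-\phi_{(1+\epsilon/2)I}|=O(N^{-M/6}).
\]
Both functions have negligible absolute mass outside the ball of radius $\log N$, by Hoeffding's inequality for $S$ and the Gaussian tails of $g$. Their $L^1$ distance is therefore $O(N^{-K})$.

\emph{Sampling from the correction.}
The coefficients of $\kappa_j$ are polynomials in the moments of $\xi$, so they are means of U-statistics with bounded kernels. The other $M$ groups thus give independent unbiased estimates $\hat Q_1,\dots,\hat Q_M$ of $Q$, with no constant terms. Their coefficients are always bounded, and are $O(N^{-1/5})$ outside an event of negligible probability. Put
\[
\hat R=1+\sum_{l=1}^M\frac{\hat Q_1\cdots\hat Q_l}{l!},\qquad\hat g=\hat R(-\nabla)\phi_D .
\]
Then $\int\hat g=1$ and $\E\hat g=g$. Draw $\omega$ from the probability density $\hat g_+/\int\hat g_+$, whose $L^1$ distance from $\hat g$ is $2\int\hat g_-$.

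Outside the exceptional event, $\hat g/\phi_D-1$ is a polynomial of bounded degree with coefficients $O(N^{-1/5})$. It follows that $\hat g>0$ on the ball of radius $\log N$, so $\int\hat g_-$ is negligible. On the exceptional event, $\int\hat g_-$ is bounded. After averaging over the $M$ groups, the density of $\omega$ is therefore within a negligible $L^1$ distance of $\E\hat g=g$. As $\omega$ is independent of $S$, the density of $S+\omega$ is within a negligible distance of $\varrho$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:info}.}
Fix $t$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(c_t)$. Hardy's inequality states that $\int\alpha_j^2\{u(1-u)\}^{-2}du\le C\int(\alpha_j')^2$ on the Sobolev space $H_0^1(0,1)$. Together with (C5), it shows that $S_t$ is a bounded operator from $H_0^1(0,1)^2$ to $L^2(c_t)$. For a polynomial $J$, integration by parts gives
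\begin{equation}\label{eq:parts}
\langle S_t\alpha,J\rangle=-\sum_{j=1}^2\int\alpha_j(u_j)\,\partial_jJ(u)\,c_t(u)\,du,
\end{equation}
first for smooth compactly supported $\alpha$, and then on $H_0^1(0,1)^2$ by density.

Let $U\sim C_t$. For a mean-zero $g\in L^2(c_t)$, put $\alpha_j^g(v)=\E[g(U)\mathbf 1\{U_j\le v\}]$, which belongs to $H_0^1(0,1)$. Fubini's theorem and \eqref{eq:parts} give
\begin{equation}\label{eq:dual}
\langle g,\varphi_{J,t}\rangle=\langle g-S_t\alpha^g,J\rangle .
\end{equation}
Polynomials are dense in $L^2(c_t)$. Hence $g$ is orthogonal to every $\varphi_{J,t}$ if and only if $g=S_t\alpha^g$. On the other hand, taking $J$ to depend on one variable in \eqref{eq:parts} shows that $g=S_t\alpha$ has mean zero and satisfies $\alpha^g=\alpha$. Among mean-zero functions, the range of $S_t$ is therefore exactly the orthogonal complement of the linear space $\{\varphi_{J,t}\}$.

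By \eqref{eq:info}, $\sigma_*(t)$ is the distance of $\ell_1$ from that range. It thus equals the supremum of $\langle\ell_1,\varphi_{J,t}\rangle/\|\varphi_{J,t}\|_t$. The margins of $C_t$ are uniform for every $t$, so $\alpha^{\ell_1}=0$. By \eqref{eq:dual}, $\langle\ell_1,\varphi_{J,t}\rangle=\langle\ell_1,J\rangle=m_J'(t)$, which proves the formula.

If $\sigma_*(t)=0$, then $\ell_1=S_t\alpha^{\ell_1}=0$, which contradicts (C6). Finally, by tameness, $\|\ell_1-S_t\alpha\|_t$, $m_J'(t)$ and $\|\varphi_{J,t}\|_t$ are continuous in $t$ for fixed $\alpha\in C_c^\infty(0,1)^2$ and fixed $J$. The infimum formula makes $\sigma_*$ upper semicontinuous, and the supremum formula makes it lower semicontinuous. \hfill$\Box$

\end{document}
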